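\documentclass[oneside]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[algo2e,ruled]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{$TS^2$: Active Learning over Hypergraphs\\ Needs Triples, and Nothing More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm $HS^2$ of Chien, Zhou and Li recovers a balanced labeling of a hypergraph with $n$ nodes and $K$ cut hyperedges from $O(K\log n)$ label queries. Its advantage over clique expansion was known only against particular graph algorithms. We determine what clique expansion costs the best possible algorithm. Given only the weighted expansion, exact recovery takes $2^{\Theta(K^2)}$ queries in the worst case for unweighted hypergraphs and $2^{2^{\Theta(K)}}$ for weighted ones, up to a factor $\log n$ and until these numbers reach $n$. Error $\varepsilon$ takes $\widetilde\Theta(K/\varepsilon)$ queries once $K\ge4\log_2(1/\varepsilon)$. Random queries attain this rate, so clique expansion can remove the whole benefit of active learning. In contrast, adding the co-occurrence counts of triples removes the loss, however large the hyperedges are. From these counts our polynomial-time algorithm $TS^2$ recovers the labeling with $O(\rho\log n)$ queries, where $\rho\le K$ is the rank of the incidence matrix of the cut.
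\end{abstract}

\section{Introduction}
A learner that chooses which points to label can need exponentially fewer labels than one that receives them at random~\cite{cohn}. Whether it does depends on what it knows about the unlabeled data.

In graph-based active learning, this knowledge is a graph whose edges tend to join nodes of the same class. One line of work selects nodes by optimizing a bound on the prediction error~\cite{gb09,cgvz,gb11,john}. Another locates the cut edges by bisecting paths between differently labeled nodes~\cite{afshani}. Its best-known representative is $S^2$~\cite{s2}, whose query complexity is nearly linear in the number of nodes incident to the cut.

Data that record groups are modeled by hypergraphs. They are commonly handled by clique expansion (CE), which replaces each hyperedge with a weighted clique~\cite{zhou,agarwal}, and often only the expansion is observed or published~\cite{wang}. Chien, Zhou and Li~\cite{hs2} extended $S^2$ to hypergraphs. Their algorithm $HS^2$ pays once for each cut hyperedge, whereas $S^2$ on the expansion may pay for each node in it. Their evidence against CE consists of a comparison of two upper bounds and of experiments. It leaves open whether the expansion has lost anything, or whether $S^2$ merely uses it badly. After all, $K$ cut hyperedges create a weight matrix of rank at most $K$ between two classes, and a better graph algorithm might exploit this.

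The value of higher-order structure is debated throughout hypergraph learning. Many hypergraph Laplacians reduce to graph Laplacians~\cite{agarwal}, but CE distorts cut values~\cite{hein}. Distinct hypergraphs can share an expansion~\cite{wang}, which limits the neural networks built on it~\cite{jiang}. On the other hand, sparse random hypergraphs can be reconstructed from their expansions~\cite{bgp,bgpy}, and planted communities can be recovered from pair counts~\cite{gaudio}. Empirical studies ask how much is gained from information of higher order~\cite{yoon,bu}. These works do not bound the number of label queries. Non-uniqueness by itself costs little, since one query distinguishes two candidate labelings.

We settle how much of a hypergraph an active learner has to see. Let $K$ bound the number of cut hyperedges. First, we give an algorithm, $TS^2$, that sees only how often pairs and triples of nodes occur together. It has a guarantee of the same form as $HS^2$, with the size of the cut replaced by its rank. Second, we prove that pairs alone are insufficient for every algorithm. There are uniform hypergraphs on which $TS^2$ needs $O(\log n)$ queries and every learner that sees only the weighted expansion needs $\Omega(n)$. Third, we determine the worst-case cost of CE. For error $\varepsilon$ it is $\widetilde\Theta(K/\varepsilon)$ when $K\ge4\log_2(1/\varepsilon)$, which is the cost of passive learning. For exact recovery it grows as $2^{\Theta(K^2)}$, or as $2^{2^{\Theta(K)}}$ with weights. Thus $O(\sqrt{\log n})$ unweighted cut hyperedges, or $O(\log\log n)$ weighted ones, can force a learner to label a constant fraction of all nodes.

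Section~\ref{sec:form} fixes the model. Section~\ref{sec:point} presents $TS^2$. Section~\ref{sec:ce} contains the lower and upper bounds for CE, and Section~\ref{sec:pair} treats same-class queries. The paper is theoretical, and the full proofs are in the supplementary material.

\section{Problem formulations}\label{sec:form}
Let $G=(V,E,w)$ be a hypergraph on $n$ nodes. Every hyperedge $e$ has at least two nodes and a weight $w_e>0$, and hyperedges may be repeated. We call $G$ \emph{unweighted} if all weights are $1$.

An unknown function $f:V\to[k]$, with $k\ge2$, labels the nodes. As in~\cite{hs2}, the \emph{cut set} $C$ consists of the hyperedges on which $f$ is not constant, and $\partial C$ is their union. Deleting $C$ leaves connected components $V_1,\dots,V_T$, on each of which $f$ is constant. The instance is \emph{$\beta$-balanced} if $|V_i|\ge\beta n$ for all $i$. A \emph{witness set} is a set of nodes that meets every $V_i$. As observed in~\cite{s2}, a sample of
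\[
Q_0(\delta)=\Big\lceil \frac1\beta\ln\frac1{\beta\delta}\Big\rceil
\]
independent uniform nodes fails to be a witness set with probability at most $\beta^{-1}(1-\beta)^{Q_0(\delta)}\le\delta$.

A \emph{pointwise query} at $v$ returns $f(v)$. A \emph{pairwise query} at $u,v$ tells whether $f(u)=f(v)$. Queries are pointwise until Section~\ref{sec:pair}. Learners may be adaptive and randomized. They output a labeling, whose \emph{error} is the fraction of nodes on which it differs from $f$.

\begin{definition}[Counts]
For a set $A$ of two or three nodes, let $W(A)=\sum_{e\supseteq A}w_e$. We write $W(u,v)$ for $W(\{u,v\})$. The \emph{clique expansion} of $G$ is the graph with edge weights $W(u,v)$. A \emph{CE learner} receives this graph in place of $G$.
\end{definition}

A CE learner may also know $\beta$ and upper bounds on the other parameters of the instance. Our lower bounds put no limit on its running time.

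\begin{remark}\label{rem:weights}
Other versions of CE discard the weights, as in~\cite{hs2}, scale each clique by a function of $|e|$, or normalize by degrees, as in~\cite{zhou}. For an $r$-uniform hypergraph all of them are determined by $r$ and the pair counts, so Theorem~\ref{thm:sep} covers them all. No such theorem can cover arbitrary graphs computed from $G$, since their weights could simply encode $G$.
\end{remark}

\section{$TS^2$ with a pointwise oracle}\label{sec:point}
When $HS^2$ finds two differently labeled nodes in a hyperedge, it deletes that hyperedge. A learner that sees only counts cannot do this, because the counts do not determine the hyperedges. For example, adjoin to a fixed pair of nodes either each even subset or each odd subset of four further nodes. The two resulting hypergraphs have the same pair and triple counts and no common hyperedge.

We replace deletion by a test of linear dependence. For distinct nodes $u,v$, define $\phi(u,v)\in\mathbb R^E$ by
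\[
\phi(u,v)_e=\sqrt{w_e}\,\mathbf 1[u,v\in e].
\]
These vectors are unknown. However, for $a,b\ne u$ the inner product
\begin{equation}\label{eq:gram}
\langle\phi(u,a),\phi(u,b)\rangle=W(\{u,a,b\})
\end{equation}
is a pair or triple count. The algorithm maintains a set $P$ of labeled nodes, called \emph{pivots}.

\begin{definition}[Inference digraph]
For a label $i$, let $P_i=\{p\in P:f(p)\neq i\}$. The digraph $\Gamma_i$ has node set $V\setminus P_i$. For distinct nodes $u,v$, it has an arc $u\to v$ if
\[
\phi(u,v)\notin\operatorname{span}\{\phi(u,p):p\in P_i\}.
\]
Given a labeled set $L_0$, let $d_i(v)$ be the distance in $\Gamma_i$ from the nodes of $L_0$ with label $i$ to $v$. It is infinite if $v$ is unreachable or lies in $P_i$.
\end{definition}

By~\eqref{eq:gram}, an arc can be tested by comparing the ranks of two known Gram matrices. An arc $u\to v$ is evidence that if $u$ has label $i$, then so does $v$. A node reached by two labels shows that some arc is wrong, and bisection finds one.

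\begin{algorithm2e}[htb]
\caption{$TS^2$-point}\label{alg:ts}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The pair and triple counts of $G$, and $\beta,\delta$}
\Output{A labeling of $V$}
Query a set $L_0$ of $Q_0(\delta)$ independent uniform nodes, and set $P\leftarrow\emptyset$\;
\While{there are $v$ and $i\ne j$ with $d_i(v),d_j(v)<\infty$}{
Choose such $v,i,j$ minimizing $\max\{d_i(v),d_j(v)\}$\;
Query $v$, and exchange $i$ and $j$ if $f(v)=i$\;
Take a shortest path in $\Gamma_i$ from $L_0\cap f^{-1}(i)$ to $v$\;
Bisect it to find an arc $u\to p$ with $f(u)=i\ne f(p)$\;
Add $p$ to $P$ and recompute the digraphs\;}
Give each $v$ the label $i$ with $d_i(v)<\infty$ (any label if there is none)\;
\end{algorithm2e}

Two parameters govern the number of queries. The algorithm needs to know neither.

\begin{definition}[Rank and diameter]
Let $\rho$ be the rank over $\mathbb R$ of the incidence matrix $(\mathbf 1[v\in e])_{v\in V,e\in C}$. Let $D<n$ be the least number such that any two nodes in the same $V_i$ are joined by a path of at most $D$ uncut hyperedges.
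\end{definition}

The matrix has $|C|$ columns and $|\partial C|$ nonzero rows, so $\rho\le\min(|C|,|\partial C|)$.

\begin{theorem}\label{thm:ts}
On a $\beta$-balanced instance with any number of classes, with probability at least $1-\delta$, Algorithm~\ref{alg:ts} returns $f$ after at most
\[
Q_0(\delta)+4\rho\big(\lceil\log_2(D+1)\rceil+1\big)
\]
queries. For integer weights it runs in polynomial time.
\end{theorem}

The main term of the bound in~\cite{hs2} is $\min(|C|,|\partial C|)(\lceil\log_2\kappa\rceil+1)$, where $\kappa$ measures how clustered the cut is. We do not keep the refinement by $\kappa$ inside the logarithm. Outside it, $\rho$ can be exponentially smaller than $\min(|C|,|\partial C|)$, as when $C$ consists of all nonempty unions of $\rho$ disjoint blocks of size $2^\rho$.

\begin{remark}\label{rem:paths}
The term $\rho\log D$ is optimal even if $G$ is known, by the usual counting argument (see~\cite{afshani,s2}). Join two hubs by $\rho$ paths of length $\ell$, and cut each path at an arbitrary edge of its middle third. This gives about $(\ell/3)^\rho$ two-class labelings with constant $\beta$ and $D\le2\ell$.
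\end{remark}

\begin{remark}
Third moments also succeed where second moments fail in the estimation of latent variable models~\cite{anand}. There one decomposes a tensor under a nondegeneracy assumption. Theorem~\ref{thm:ts} needs no such assumption, and $TS^2$ never identifies a hyperedge.
\end{remark}

\section{Comparison with clique expansion}\label{sec:ce}
\subsection{An exponential separation}
We first show that no algorithm can do without the triples.

\begin{theorem}\label{thm:sep}
Let $h\ge7$ and $t\ge1$ be integers, and let $N=2^h$. There is a family of labeled hypergraphs on $n=t(5N-2)$ nodes with the following properties.
\begin{enumerate}
\item All members have the same clique expansion. They are unweighted and $(2N-1)$-uniform, and have no repeated hyperedges.
\item Each member has two classes and is $\frac13$-balanced, with $D\le6$ and $|C|=t(4h+2)$.
\item For every CE learner that makes at most $tN/64$ queries, there is a member on which it mislabels at least $t/2$ nodes with probability at least $3/4$.
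\end{enumerate}
\end{theorem}

On these instances $TS^2$ uses at most $Q_0(\delta)+16|C|$ queries. For $t=1$ and constant $\delta$ this is $O(\log n)$, while every CE learner needs more than $n/320$. In particular, the linear dependence on $|\partial C|$ of $S^2$ after CE cannot be avoided by a better graph algorithm.

The construction moves any one of $N$ nodes into the opposite class, and connects it to that class, without changing a single pair count. Dyadic subcubes let us do so while cutting only $O(\log N)$ hyperedges.

\subsection{Approximate recovery}
The expansion does retain a useful description of the labeling. Let $\deg(v)=\sum_{u\ne v}W(u,v)$, let $\mathcal L$ be the Laplacian of the clique expansion, and let
\[
H=(I+\mathcal L)^{-1}
\]
be the regularized Laplacian kernel used in label propagation~\cite{smola}. For signs $\sigma\in\{\pm1\}^V$ and weights $q\in\mathbb R_{\ge0}^V$, propagation produces the scores
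\[
y_q(v)=\sum_{u\in V}H(v,u)\sigma_uq_u .
\]

\begin{proposition}\label{prop:sparse}
Let $L_0$ be a witness set, let $\sigma$ be constant on each $V_i$, and let $S\subseteq V$. There is $q'\ge0$, supported on at most $\rho$ nodes of $S$, such that $q=\mathbf 1_{L_0}+q'$ satisfies $\sigma_vy_q(v)>0$ for all $v\in S$.
\end{proposition}

With $S=V$, ordinary label propagation on the expansion classifies every node correctly from a witness set and $\rho$ further, suitably weighted, labeled nodes. By Theorem~\ref{thm:sep}, those nodes can be very expensive to find. Their existence is enough for generalization.

\begin{theorem}\label{thm:passive}
Consider $\beta$-balanced instances whose cut set has rank at most $\rho$, where $\rho\ge1$. Let $d=\rho\lceil\log_2k\rceil$ and $\varepsilon,\delta\in(0,\frac12)$. There is a CE learner that queries
\[
Q_0(\delta/2)+O\Big(\frac{d\log(d/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big)
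\]
independent uniform nodes and has error at most $\varepsilon$ with probability at least $1-\delta$. For integer weights, a polynomial-time CE learner achieves the same with $d\log(d/\varepsilon)$ replaced by $\rho d\log n$.
\end{theorem}

The classical VC bound for graph cuts~\cite{kleinberg} grows with the number of cut edges in the expansion, which can be of order $n^2$ when $\rho=1$. Theorem~\ref{thm:passive} does not depend on the sizes of the hyperedges.

\begin{corollary}\label{cor:eps}
Let $\varepsilon\le1/2560$ and $K\ge4\log_2(1/\varepsilon)$. Consider $\frac13$-balanced two-class instances with $|C|\le K$. The worst-case number of queries that a CE learner needs to reach error $\varepsilon$ with probability $2/3$ is
\[
\Omega\Big(\frac{K}{\varepsilon\log(1/\varepsilon)}\Big)\qquad\text{and}\qquad O\Big(\frac{K\log(K/\varepsilon)}{\varepsilon}\Big).
\]
The lower bound holds for arbitrarily large $n$, and random queries attain the upper bound.
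\end{corollary}

Thus, in the worst case and up to logarithms, choosing the queries is worth nothing after CE.

\subsection{Exact recovery}
It remains to determine how small the cut must be for exact recovery from the expansion. Let $\mathcal Q^{(ce)}(n,K)$ be the least number of queries with which a CE learner recovers $f$ with probability $2/3$ on all unweighted $\frac13$-balanced two-class instances with at most $n$ nodes and $|C|\le K$. Define $\mathcal Q^{(ce)}_w(n,K)$ in the same way for weighted instances.

\begin{theorem}\label{thm:exact}
There is a constant $c>0$ such that, for all $n$ and $K$ above an absolute constant,
\begin{align*}
c\min\{n,2^{cK^2}\}&\le\mathcal Q^{(ce)}(n,K)\le2^{O(K^2)}\log n,\\
c\min\{n,2^{2^{cK}}\}&\le\mathcal Q^{(ce)}_w(n,K)\le2^{2^{O(K)}}\log n.
\end{align*}
For general $k$, $\beta$ and failure probability $\delta$, the upper bounds hold with an extra factor $\lceil\log_2 k\rceil$ and an additive term $Q_0(\delta)$.
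\end{theorem}

For unweighted hypergraphs the transition is therefore at $K=\Theta(\sqrt{\log n})$. If $K=o(\sqrt{\log n})$, then $n^{o(1)}$ queries suffice. If $K$ is a large constant times $\sqrt{\log n}$, then $\Omega(n)$ are necessary.

\begin{remark}
The lower bounds in Theorem~\ref{thm:exact} use non-uniform hypergraphs with repeated edges. For uniform hypergraphs without repetitions we prove only the bound $2^{\Omega(K)}$ of Theorem~\ref{thm:sep}. We do not claim polynomial running time for the learner of Theorem~\ref{thm:exact} or for the first learner of Theorem~\ref{thm:passive}.
\end{remark}

\section{$TS^2$ with a pairwise oracle}\label{sec:pair}
With pairwise queries, the goal is to recover $f$ up to renaming the classes. As in~\cite{hs2}, a node can be labeled by comparing it with one representative of each class found so far. This takes at most $k$ queries, so all our upper bounds carry over with a factor $k$.

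Algorithm~\ref{alg:ts} needs full labels only for $L_0$ and the pivots. Its other queries ask whether a node has the label $i$, which takes one comparison. We call the resulting algorithm $TS^2$-pair. The proof of Theorem~\ref{thm:ts} shows that there are at most $4\rho$ pivots, which gives the following bound.

\begin{corollary}
On a $\beta$-balanced instance, with probability at least $1-\delta$, $TS^2$-pair recovers the classes from the pair and triple counts with at most
\[
kQ_0(\delta)+4\rho\big(k+\lceil\log_2(D+1)\rceil+1\big)
\]
pairwise queries.
\end{corollary}

Conversely, two pointwise queries simulate a pairwise query, with or without the persistent noise considered in~\cite{hs2}. Hence our lower bounds for exact recovery by CE learners hold, up to a factor $2$, for both pairwise oracles.

\section{SUPPLEMENTARY MATERIAL}
\subsection{Proof of Theorem~\ref{thm:ts}}
Assume that $L_0$ is a witness set. The first lemma says that pivots never disconnect a component. The second bounds the number of pivots.

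\begin{lemma}\label{lem:reach}
At all times, $d_{f(v)}(v)\le D$ for every $v$.
\end{lemma}
\begin{proof}
Let $u,u'$ be distinct nodes of an uncut hyperedge $e$ with label $i$. No node of $P_i$ lies in $e$. Hence $\phi(u,p)_e=0$ for all $p\in P_i$, whereas $\phi(u,u')_e>0$. So $u\to u'$ is an arc of $\Gamma_i$. Every node is joined to a node of $L_0$ by a path of at most $D$ uncut hyperedges, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:pivots}
The loop is executed at most $4\rho$ times.
\end{lemma}
\begin{proof}
Let $\chi_v=(\mathbf 1[v\in e])_{e\in C}$. These vectors span a space of dimension $\rho$.

Consider an iteration that finds the arc $u\to p$ of $\Gamma_i$. If $f(z)\ne i$, then every hyperedge containing $u$ and $z$ is cut. Thus $\phi(u,z)$ has the entries $\sqrt{w_e}\,\mathbf 1[u\in e]\,\chi_z(e)$ for $e\in C$ and is zero elsewhere. In other words, it is the image of $\chi_z$ under a linear map that depends only on $u$. This applies to $z=p$ and to all $z\in P_i$. Since $u\to p$ is an arc,
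\begin{equation}\label{eq:new}
\chi_p\notin\operatorname{span}\{\chi_z:z\in P_i\}.
\end{equation}

Fix the first $m$ iterations, and choose $J\subseteq[k]$ uniformly at random. Call an iteration good if $f(p)\in J$ and $i\notin J$. This has probability $1/4$, so some $J$ makes at least $m/4$ iterations good. In a good iteration, all pivots from earlier good iterations lie in $P_i$. By~\eqref{eq:new}, the vectors $\chi_p$ of the good iterations are linearly independent. Hence $m/4\le\rho$.
\end{proof}

When the loop ends, each node is reached by at most one label. By Lemma~\ref{lem:reach} it is reached by its own, so the output is $f$.

Whenever the loop condition holds, some label $i$ reaches a node outside class $i$. On a path that does so, let $z$ be the first node with $f(z)\ne i$. Lemma~\ref{lem:reach}, applied to $z$ and to its predecessor, gives $d_{f(z)}(z)\le D$ and $d_i(z)\le D+1$. The path chosen by the algorithm therefore has at most $D+1$ arcs. Bisection maintains a subpath whose first node has label $i$ and whose last node does not. It ends after at most $\lceil\log_2(D+1)\rceil$ queries. Adding the query at $v$ and using Lemma~\ref{lem:pivots} proves the bound. The computation consists of polynomially many ranks of integer matrices and breadth-first searches. \qed

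\subsection{Proof of Theorem~\ref{thm:sep}}
\subsubsection{The construction for $t=1$}
Let $r=2N-1$. The node set is the disjoint union of $X=\{0,1\}^h$, a single node $o$, two sets $Y_1,Y_2$ of size $N-1$, and $Z=\mathbb Z_r$. It has $5N-2$ nodes. For a binary string $s$, let $X_s$ be the set of members of $X$ with prefix $s$.

The set $Z$ serves to equalize the sizes of the hyperedges. Take the sequence $0,1,\dots,(2h-1)(r-1)-1$, reduced modulo $r$, and cut it into consecutive intervals in two ways. The first gives $U_1,\dots,U_{2h-1}$, each of length $r-1$. The second gives $Z_{1,1},Z_{1,2},\dots,Z_{h,1},Z_{h,2}$, where $Z_{\ell,a}$ has length $r-1-2^{h-\ell}$. The total lengths agree because $2\sum_{\ell=1}^h2^{h-\ell}=r-1$.

Each interval is shorter than $r$, so we regard it as a subset of $Z$. Every node of $Z$ lies in as many sets $U_j$ as sets $Z_{\ell,a}$. The sets $U_j=Z\setminus\{-j\}$ are distinct. Also $Z_{\ell,1}\ne Z_{\ell,2}$, since these are proper arcs with different starting points.

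Start from the following hyperedges, each of size $r$:
\begin{itemize}
\item[(a)] $\{o\}\cup Y_1\cup Y_2$;
\item[(b)] $\{o\}\cup X_s\cup Z_{\ell,a}$, for $\ell\in[h]$, $s\in\{0,1\}^\ell$ and $a\in\{1,2\}$;
\item[(c)] $X\cup Y_a$, for $a\in\{1,2\}$;
\item[(d)] $\{u\}\cup U_j$, for $u\in X$ and $j\in[2h-1]$.
\end{itemize}

Fix $x\in X$. Let $s_\ell$ be the prefix of $x$ of length $\ell$ with its last bit flipped. The sets $X_{s_1},\dots,X_{s_h}$ partition $X\setminus\{x\}$. Let $\mathcal A_x$ consist of (a) and the $2h$ hyperedges (b) with $s\in\{s_1,\dots,s_h\}$. These contain $o$ but not $x$. Let $\mathcal B_x$ consist of both hyperedges (c) and the hyperedges (d) with $u=x$. These contain $x$ but not $o$.

Define $G_x$ by exchanging $o$ and $x$ in every hyperedge of $\mathcal A_x\cup\mathcal B_x$. Label $Y_1\cup Y_2\cup\{x\}$ with $1$ and all other nodes with $2$. We call $x$ the \emph{hidden node}.

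\emph{The expansion does not depend on $x$.} Every node $v\notin\{o,x\}$ lies in equally many members of $\mathcal A_x$ and of $\mathcal B_x$. The number is two for $v\in X$ and one for $v\in Y_1\cup Y_2$, and for $v\in Z$ the equality was noted above. So the exchange preserves $W(o,v)$ and $W(x,v)$. It preserves $W(o,x)$, since no modified hyperedge contains both nodes before or after. No other pair is affected. (In design theory such an exchange is called a trade, or a null design~\cite{graver}.)

\emph{The parameters.} Inspection of the list shows that $G_x$ has no repeated hyperedges. Its cut hyperedges are the two modified hyperedges (c), the $2h$ modified hyperedges (b), and the $2h$ hyperedges (b) in which $s$ is a prefix of $x$. So $|C|=4h+2$.

Class $1$ is the modified hyperedge (a). Class $2$ is connected by the uncut hyperedges $\{u\}\cup U_j$ with $u\in(X\setminus\{x\})\cup\{o\}$. The classes have $2N-1$ and $3N-1$ nodes, so the instance is $\frac13$-balanced.

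\subsubsection{General $t$ and the lower bound}
Take $t$ disjoint copies, indexed by superscripts, each with its own hidden node. Fix $y\in Y_1^1$. For $c=2,\dots,t$, add the hyperedges $\{y\}\cup Y_1^c\cup Y_2^c$ and $\{o^1\}\cup U_1^c$. They have size $r$, are uncut, and do not depend on the hidden nodes. Every node is now within three uncut hyperedges of $y$ or of $o^1$. This proves properties 1 and 2.

For property 3, choose the hidden nodes independently and uniformly. By averaging, it suffices to show that a deterministic learner makes fewer than $t/2$ mistakes with probability at most $1/4$.

Extend the learner as follows. After producing its output, it queries the nodes of $X^1\cup\dots\cup X^t$ to which it assigned label $1$, stopping after $2t$ of them. It makes at most $q=tN/64+2t$ queries in total. If the output has fewer than $t/2$ mistakes, there are fewer than $3t/2$ such nodes, and they include more than $t/2$ hidden nodes.

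Given the answers so far, a hidden node that has not been queried is uniform among the unqueried nodes of its set $X^c$. While at most $N/2$ nodes of $X^c$ have been queried, a further query therefore finds it with probability at most $2/N$. At most $2q/N$ copies ever receive more than $N/2$ queries. So the expected number of hidden nodes queried is at most
\[
\frac{4q}{N}=\frac t{16}+\frac{8t}N\le\frac t8 .
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}
The kernel of the expansion splits into a nonnegative part that respects the components and a positive semidefinite part of low rank.

\begin{lemma}\label{lem:kernel}
There are a symmetric matrix $H_0$ and vectors $z_v\in\mathbb R^\rho$ with $H(u,v)=H_0(u,v)+\langle z_u,z_v\rangle$. Here $H_0(u,v)>0$ if $u$ and $v$ lie in the same $V_i$, and $H_0(u,v)=0$ otherwise.
\end{lemma}
\begin{proof}
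The matrix $R=\sum_{e\in C}w_e\mathbf 1_e\mathbf 1_e^{\top}$ is positive semidefinite of rank $\rho$. Put $M=I+\mathcal L+R$ and $H_0=M^{-1}$. For $u\ne v$, the entry $-M(u,v)$ is the total weight of the uncut hyperedges containing $u$ and $v$.

Let $\lambda$ be the largest eigenvalue of $M$. The matrix $A=\lambda I-M$ is entrywise nonnegative, and its spectrum lies in $[0,\lambda)$. Hence $H_0=\sum_{j\ge0}A^j/\lambda^{j+1}$, which has the stated sign pattern.

Since $0\prec I+\mathcal L\preceq M$, the matrix $H-H_0$ is positive semidefinite. It equals $HRH_0$, so it has rank $\rho$. It is therefore the Gram matrix of vectors in $\mathbb R^\rho$.
\end{proof}

Put $b_v=\sigma_vz_v$ and $b(q)=\sum_vq_vb_v$. As $\sigma$ is constant on each $V_i$, Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:margin}
\sigma_vy_q(v)=(H_0q)_v+\langle b_v,b(q)\rangle .
\end{equation}
Let $p$ be the point of least norm in the closed convex set $b(\mathbf 1_{L_0})+\operatorname{cone}\{b_v:v\in S\}$. For $v\in S$, the set contains $p+\theta b_v$ for all $\theta\ge0$, so $\langle b_v,p\rangle\ge0$. By Carath\'eodory's theorem for cones, $p=b(\mathbf 1_{L_0}+q')$ for some $q'\ge0$ supported on at most $\rho$ nodes of $S$.

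For $q=\mathbf 1_{L_0}+q'$, the second term in~\eqref{eq:margin} is thus nonnegative on $S$. The first term is positive because $L_0$ is a witness set. \qed

\subsection{Proof of Theorem~\ref{thm:passive}}
The learner first queries a set $L_0$ of $Q_0(\delta/2)$ uniform nodes. Assume that it is a witness set.

Say that a hypergraph \emph{realizes} a labeling $g$ if it has the given clique expansion, $g$ agrees with $f$ on $L_0$, and $L_0$ is a witness set for $g$ in that hypergraph. Let $\mathcal F_\rho$ be the set of labelings that have a realization whose cut set has rank at most $\rho$. This set is determined by what the learner has seen, and it contains $f$.

\begin{lemma}\label{lem:count}
The members of $\mathcal F_\rho$ have at most $(s+1)^{2d}$ distinct restrictions to any set $S$ of $s$ nodes, where $d=\rho\lceil\log_2k\rceil$.
\end{lemma}
\begin{proof}
Write the labels with $\lceil\log_2k\rceil$ binary digits, and fix one position. For $g\in\mathcal F_\rho$, let $\sigma\in\{\pm1\}^V$ encode this digit of $g$. The kernel $H$ and the function $y_0=y_{\mathbf 1_{L_0}}$ are the same for all $g$.

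Apply Proposition~\ref{prop:sparse} to a realization of $g$. It shows that $\sigma|_S$ is the strict sign pattern of $y_0+\sum_{u\in B}c_uH(\cdot,u)$ for some $B\subseteq S$ with $|B|\le\rho$ and some $c\in\mathbb R^B$. There are at most $(s+1)^\rho$ choices of $B$. For each of them, $s$ affine hyperplanes divide $\mathbb R^B$ into at most $(s+1)^\rho$ open cells. Multiplying over the digits proves the lemma.
\end{proof}

\subsubsection{The first learner}
Query $s$ further uniform nodes, and output any member of $\mathcal F_\rho$ that agrees with the answers. We use the following form of the $\varepsilon$-net theorem~\cite{behw}. Suppose that a family of sets has at most $\Pi$ traces on any $2s$ points, where $s\ge8/\varepsilon$. Then $s$ independent samples miss some member of measure greater than $\varepsilon$ with probability at most $2\Pi\,2^{-\varepsilon s/2}$.

Apply this to the sets $\{v:g(v)\ne f(v)\}$ for $g\in\mathcal F_\rho$, with $\Pi=(2s+1)^{2d}$. The probability is at most $\delta/2$ for some $s=O(\varepsilon^{-1}(d\log(d/\varepsilon)+\log(1/\delta)))$.

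\subsubsection{The polynomial-time learner}
Put $\nu=\prod_v(1+2\deg(v))^{-1}$ and $\eta=\nu^2/(8n)$. The matrix $M$ in the proof of Lemma~\ref{lem:kernel} has integer entries, and $M(v,v)\le1+2\deg(v)$. By Hadamard's inequality and Cramer's rule, every positive entry of $H_0$ is at least $\nu$. The series used in that proof, applied to $I+\mathcal L$, shows that $H\ge0$ entrywise. Also $H\mathbf 1=\mathbf 1$. Hence $\|y_q\|_\infty\le1$ for all $q\in[0,1]^V$.

Query a set $S$ of $s$ uniform nodes, and treat each digit $\sigma$ of $f$ separately. Start with $q_0=\mathbf 1_{L_0}$, and write $y_i=y_{q_i}$. In round $j=1,2,\dots$, solve a linear program to decide between the following cases.
\begin{itemize}
\item Some linear combination $y$ of $y_0,\dots,y_{j-1}$ has $\sigma_vy(v)>0$ for all $v\in S$. Then predict $+1$ exactly where $y>0$, and stop.
\item There is no such combination. By Gordan's theorem, the polytope of probability vectors $\tilde q$ on $S$ with $\sum_v\tilde q_v\sigma_vy_i(v)=0$ for all $i<j$ is nonempty. Take a vertex $\tilde q$, which has at most $j+1$ nonzero entries. Obtain $q_j$ by rounding its entries up to multiples of $\eta/n$.
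\end{itemize}
Since $n/\eta$ is an integer, $q_j\in[0,1]^V$. The rounding keeps all bit lengths polynomial.

\emph{The second case occurs at most $\rho$ times.} Let $p_j=b(q_j)\in\mathbb R^\rho$. For $i<j$, equation~\eqref{eq:margin} and $\|q_j-\tilde q\|_1\le\eta$ give
\[
q_j^{\top}H_0q_i+\langle p_j,p_i\rangle=\sum_vq_j(v)\sigma_vy_i(v)\le\eta .
\]
Thus $\langle p_j,p_i\rangle\le\eta$. Since $L_0$ is a witness set, $q_j^{\top}H_0q_0\ge\nu$, and so $\langle p_j,p_0\rangle\le\eta-\nu\le-\nu/2$. Equation~\eqref{eq:margin} also gives $\|p_0\|^2\le n$.

We claim that $p_1,p_2,\dots$ are linearly independent. This is a quantitative form of the standard fact about pairwise obtuse vectors in an open halfspace. A dependence can be written as
\[
a=\sum_{i\in I}c_ip_i=\sum_{i\in I'}c_ip_i,
\]
where $I$ and $I'$ are disjoint, all $c_i$ are positive, and $\sum_{I'}c_i\le\sum_Ic_i=1$. The inner product of the two expressions gives $\|a\|^2\le\eta$. The first expression gives $\langle a,p_0\rangle\le-\nu/2$. By the Cauchy--Schwarz inequality, $\nu^2/4\le\eta n=\nu^2/8$, a contradiction.

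So the procedure stops by round $\rho+1$. (If $L_0$ is not a witness set, we abort it at that point.)

\emph{Generalization.} Given $y_0,\dots,y_{j-1}$, the vertex $\tilde q$ is determined by its support and the values of $\sigma$ there. So there are at most $(2n+1)^{j+1}$ possibilities for $q_j$. Given all the $y_i$, Sauer's lemma leaves at most $(n+1)^{\rho+1}$ possible predictions.

The output therefore belongs to a set of $n^{O(\rho d)}$ labelings that does not depend on $S$, and it agrees with $f$ on $S$. A fixed labeling with error above $\varepsilon$ does so with probability at most $e^{-\varepsilon s}$. A union bound shows that $s=O(\varepsilon^{-1}(\rho d\log n+\log(1/\delta)))$ suffices. \qed

\subsection{Proof of Corollary~\ref{cor:eps}}
The upper bound is Theorem~\ref{thm:passive} with $\rho=K$.

For the lower bound, apply Theorem~\ref{thm:sep} with $h=\lfloor\log_2(1/(20\varepsilon))\rfloor\ge7$ and $t=\lfloor K/(4h+2)\rfloor\ge1$. Replace every node by $s$ twins that lie in the same hyperedges, where $s$ is arbitrary. The pair count of two twins of $v$ is the number of hyperedges containing $v$. In the original uniform hypergraph this equals $\deg(v)/(2N-2)$, so the expansions still coincide.

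An output with error at most $\varepsilon$ makes fewer than $5stN\varepsilon\le st/4$ mistakes. Taking the majority over each set of twins gives fewer than $t/2$ mistakes in the original instance. The learner therefore needs more than $tN/64=\Omega(K/(\varepsilon\log(1/\varepsilon)))$ queries. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\subsubsection{The lower bounds}
Both bounds come from one construction.

\begin{lemma}\label{lem:anti}
Let $\Lambda$ be a set of at most $K-2$ elements with positive integer weights. Let $A(\ell,j)\subseteq\Lambda$, for $0\le\ell<h$ and $1\le j<b$, be sets of which none is contained in another. Suppose that $A(\ell,j)$ has total weight $c_\ell$, where $c_0<\dots<c_{h-1}$.

Then for $2\le m\le b^h$ there are $m$ two-class $\frac13$-balanced instances on $2m+1$ nodes, with $|C|\le K$, on which a CE learner needs at least $2m/3-1$ queries to recover $f$ with probability $2/3$. They are unweighted if all weights in $\Lambda$ are $1$.
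\end{lemma}
\begin{proof}
The nodes are a set $X\subseteq\mathbb Z_b^h$ of size $m$, a set $Y$ of size $m$, and a node $o$. For distinct $u,v\in X$, let $\ell(u,v)$ be the length of their longest common prefix.

Fix a hidden node $x\in X$. Label $Y\cup\{x\}$ with $1$ and the other nodes with $2$. For $u\in X\setminus\{x\}$, put $A_u=A(\ell,j)$, where $\ell=\ell(x,u)$ and $j=(u_{\ell+1}-x_{\ell+1})\bmod b$. Create the following hyperedges:
\begin{itemize}
\item for each $a\in\Lambda$, the set $\{x\}\cup\{u:a\in A_u\}$ with the weight of $a$, unless this set is a singleton;
\item $(X\setminus\{x\})\cup Y$ and $\{x\}\cup Y$, with weight $1$;
\item $\{o,u\}$ for all $u\in X$, with weight $1$.
\end{itemize}
At most $K$ of them are cut. Both classes are connected by uncut hyperedges, and their sizes are $m+1$ and $m$. The counts of pairs not contained in $X$ do not depend on $x$, and $W(x,u)=c_{\ell(x,u)}$ for $u\in X\setminus\{x\}$.

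For distinct $u,v\in X\setminus\{x\}$, the count so far is $1$ plus the weight of $A_u\cap A_v$. We claim that it is at most $c_{\ell(u,v)}$. Assume that $\ell=\ell(x,u)\le\ell(x,v)$.
\begin{itemize}
\item If $A_u=A_v$, then $u$ and $v$ agree in their first $\ell+1$ coordinates. The count is $1+c_\ell\le c_{\ell(u,v)}$.
\item Otherwise $u$ and $v$ first differ in coordinate $\ell+1$, and $A_u\cap A_v$ is a proper subset of $A_u$. The count is at most $c_\ell=c_{\ell(u,v)}$.
\end{itemize}
Add unit-weight copies of the uncut edge $\{u,v\}$ until $W(u,v)=c_{\ell(u,v)}$.

The expansion is now independent of $x$. If $x$ is uniform, a learner with $q$ queries identifies it with probability at most $(q+1)/m$.
\end{proof}

For unweighted hypergraphs, let $h=\lfloor(K-2)/5\rfloor$ and $b=2^h+1$. Let $\Lambda$ be the disjoint union of a list of $2h$ elements, a list of $h$ elements, and $h$ pairs. The set $A(\ell,j)$ consists of the first $2\ell$ elements of the first list, the first $h-\ell$ elements of the second list, and one element of each pair, selected by the binary digits of $j-1$.

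Then $c_\ell=2h+\ell$. Sets with different $\ell$ are incomparable on the lists, and sets with different $j$ are incomparable on the pairs. Here $b^h\ge2^{h^2}$.

For weighted hypergraphs, let $\Lambda=[K-2]$, give $a$ the weight $2^a$, and let $b=2$. The subsets of size $\lfloor(K-2)/2\rfloor$ have distinct weights. List them in increasing order of weight as $A(0,1),A(1,1),\dots$. Then $h\ge2^{K-2}/(K-1)$ and $b^h=2^h$.

In both cases, Lemma~\ref{lem:anti} with $m=\min\{b^h,\lfloor(n-1)/2\rfloor\}$ gives the lower bound.

\subsubsection{The upper bounds}
Query a set $L_0$ of $Q_0(\delta)$ uniform nodes, and assume that it is a witness set. Let $\mathcal F$ consist of the labelings that have a realization with at most $K$ cut hyperedges. In the unweighted case, we require the realization to be unweighted. Then $f\in\mathcal F$, and Lemma~\ref{lem:count} gives $|\mathcal F|\le(n+1)^{2K\lceil\log_2k\rceil}$.

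In any one realization, the total weight of a subset of the cut set takes at most $\mu$ values, where $\mu=K+1$ in the unweighted case and $\mu=2^K$ in the weighted case. Put
\[
m=2^{K+2}\cdot2^{(K+1)(\mu+1)},\qquad\gamma=\frac1{3m^2}.
\]

\begin{lemma}\label{lem:split}
For every $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\ge2$, there is a node at which each label is used by at most $(1-\gamma)|\mathcal G|$ members of $\mathcal G$.
\end{lemma}

Given the lemma, we use generalized binary search (see~\cite{dasgupta}): query such a node for the set of labelings consistent with all answers so far. Only $f$ remains after at most $\lceil\gamma^{-1}\ln|\mathcal F|\rceil=2^{O(K\mu)}\lceil\log_2 k\rceil\log n$ queries. This proves both upper bounds.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Suppose that there is no such node. Let $g(v)$ be the most frequent label at $v$. A uniform member of $\mathcal G$ differs from $g$ at any fixed node with probability less than $\gamma$. Some member differs from $g$ somewhere, so $1/|\mathcal G|<\gamma$.

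\emph{Step 1: many labelings with private deviations.} Fix a realization of each $f'\in\mathcal G$. Suppose that $f'\ne g$. The two labelings agree on $L_0$, and every node is joined to $L_0$ by uncut hyperedges of the realization. So some uncut hyperedge contains nodes $x,y$ with
\[
g(x)\ne f'(x)=f'(y)=g(y).
\]
Fix such a pair for each $f'\neq g$.

Draw $f_0,\dots,f_m$ independently and uniformly from $\mathcal G$, and let $(x_i,y_i)$ be the pair of $f_i$. Consider the following event: $f_i\ne g$ for all $i\in[m]$, and $f_j$ agrees with $g$ at $x_i$ and $y_i$ for all $i\in[m]$ and $j\in\{0,\dots,m\}\setminus\{i\}$. It fails with probability less than $m\gamma+2m^2\gamma\le1$. Fix an outcome in which it holds. The nodes $x_1,\dots,x_m$ are then distinct.

By choosing a random set $J$ of labels, we find $J$ and a set $I\subseteq[m]$ of size at least $m/4$ such that $g(x_i)\in J$ and $g(y_i)\notin J$ for all $i\in I$.

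Let $\tau_j(v)$ be the set of cut hyperedges containing $v$ in the realization of $f_j$, and let $w_j$ denote total weight in that realization. The map $\tau_j$ takes at most $2^K$ values. For $u\ne v$,
\begin{equation}\label{eq:types}
W(u,v)\ge w_j(\tau_j(u)\cap\tau_j(v)).
\end{equation}
Equality holds if $f_j(u)\ne f_j(v)$. The inequality is strict if $u$ and $v$ share an uncut hyperedge of that realization.

Choose $I_0\subseteq I$ of size at least $2^{(K+1)(\mu+1)}$ on which $\tau_0(x_i)$ is constant. For all $i,j\in I_0$ we have $f_0(x_i)\in J$ and $f_0(y_j)\notin J$. So equality in~\eqref{eq:types} for $f_0$ gives
\begin{equation}\label{eq:same}
W(x_i,y_j)=W(x_j,y_j).
\end{equation}

\emph{Step 2: a strict inequality between pair counts.} Let $i,j\in I_0$ be distinct. Under $f_j$, the label of $x_i$ lies in $J$, and the common label of $x_j$ and $y_j$ does not. By~\eqref{eq:types} and~\eqref{eq:same},
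\[
w_j(\tau_j(x_i)\cap\tau_j(y_j))=W(x_i,y_j)=W(x_j,y_j)>w_j(\tau_j(x_j)\cap\tau_j(y_j)).
\]
Hence $\tau_j(x_i)\not\subseteq\tau_j(x_j)$. If $i'\in I_0\setminus\{i,j\}$ satisfies $\tau_j(x_{i'})=\tau_j(x_i)$, it follows that
\begin{equation}\label{eq:ultra}
W(x_i,x_{i'})\ge w_j(\tau_j(x_i))>w_j(\tau_j(x_i)\cap\tau_j(x_j))=W(x_i,x_j).
\end{equation}

\emph{Step 3: too many distinct counts.} For $s=1,\dots,\mu+1$, pick $j_s\in I_{s-1}$. Let $I_s$ be a largest subset of $I_{s-1}\setminus\{j_s\}$ on which $\tau_{j_s}(x_i)$ is constant. By induction, $|I_s|\ge2^{(K+1)(\mu+1-s)}$. So we can pick $i\in I_{\mu+1}$.

For $s\le\mu$, the indices $i$ and $j_{s+1}$ are distinct members of $I_s$. Inequality~\eqref{eq:ultra} with $j=j_s$ and $i'=j_{s+1}$ then gives
\[
W(x_i,x_{j_1})<W(x_i,x_{j_2})<\dots<W(x_i,x_{j_{\mu+1}}).
\]
Under $f_i$, the label of $x_i$ lies outside $J$ and the label of each $x_{j_s}$ lies in $J$. Each of these $\mu+1$ numbers is therefore the total weight of a subset of the cut set in the realization of $f_i$. There are at most $\mu$ such values, a contradiction.
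\end{proof}

\end{document}
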